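# Exact Passivity Compensation: A Converse Popov Theorem for Heterogeneous Networks of Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much passivity the links of a heterogeneous network must supply for consensus to hold on every undirected graph. The agents are copies of finitely many scalar, rational, strictly proper, input-feedforward passive (IFP) systems. The couplings are static and sector-bounded, and their gains obey a distributed rule that reserves a prescribed passivity allowance for each agent type. One type, for instance an integrator, is assumed to have zero allowance and no zero at the origin. For globally Lipschitz couplings, we prove that the rule guarantees input-output consensus if and only if a single Popov multiplier brings the passivity shortage of every type within its allowance, up to an arbitrarily small error. Otherwise, some finite network obeying the rule has a periodic solution with persistent disagreement. The proof rests on a realisation theorem: given internal nodes and an arbitrarily small bias, static links reproduce every trigonometric-polynomial motion of time-varying links that satisfies one conservation law. If the couplings are only locally Lipschitz, measurement noise removes the benefit of the multiplier, and the ordinary IFP indices give the exact allowances.

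## I. Introduction

Passivity indices turn the analysis of an interconnection into a balance of shortages and surpluses [1]. For consensus networks, Su, Khong and Su [2] showed that this balance can be struck link by link. For agents with IFP indices $\nu_i\le0$ and degrees $r_i$, it suffices that each upper sector bound satisfies
$$1/\overline\alpha_{ij}>r_i|\nu_i|+r_j|\nu_j|.\tag{1}$$
A plug-and-play version is given in [3]. Condition (1) limits the gain around each passivity-short agent, and the indices of other agents can offset at most one such agent [2]. It is therefore important to know whether these limits belong to the network or to the method of proof.

Sharper sufficient conditions come from the multiplier $1+qs$ of Popov [4], which was applied to networks of identical agents in [5], [6]. Necessity is harder. In a single loop the Popov criterion is not necessary [7], and neither is the discrete-time O'Shea–Zames–Falb criterion [8]. Known converse theorems enlarge the uncertainty, either to dynamic or time-varying operators [9], [10] or to vector-valued nonlinearities [11]. They do not apply to links that are fixed scalar functions. Heterogeneity adds a further difficulty: each agent might satisfy the criterion with its own $q$, and it is not evident that a network can detect the mismatch.

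In this work, we replace $|\nu_i|$ in (1) by an allowance depending on the agent's type, and find all allowances for which the rule is valid. The types are scalar, rational, strictly proper and IFP, and may be used any number of times. One of them has zero allowance and no zero at the origin. Under these assumptions, there are two answers.

- For globally Lipschitz couplings, the Popov condition with a *common* multiplier is necessary and sufficient (Theorem 1). When it fails, some noise-free network has a periodic solution away from consensus, so no other method can justify smaller allowances.
- For locally Lipschitz couplings, the allowances in (1) cannot be reduced for any type (Theorem 3).

The main tool, Theorem 2, shows that static links can imitate time-varying ones, subject to an identity of Manley–Rowe type [12]. As in the construction of counterexamples to the Kalman conjecture [13], we prescribe the periodic signals first and then find the nonlinearities. Our statements concern all graphs at once. They do not characterise consensus on a given graph.

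Section II collects preliminaries, Section III gives two examples, and Section IV states the problem. Section V contains the results and proofs, and Section VI concludes.

## II. Preliminaries

### A. Notation

Let $\mathbf L_{2e}$ be the space of locally square-integrable signals on $[0,\infty)$. Put $\langle x,y\rangle_T=\int_0^Tx^\top y\,dt$ and $\|x\|_T^2=\langle x,x\rangle_T$. The mean of a periodic function $g$ is $\operatorname{av}(g)$. Constants count as periodic.

The imaginary unit is $\mathrm j$. A complex number $c$ acts on a signal $\operatorname{Re}(Ae^{st})$, $\operatorname{Im}s>0$, by multiplying $A$. For a sinusoid $y$ of amplitude $R$ and frequency $\omega$,
$$\operatorname{av}\big((cy)\dot y\big)=\tfrac12\omega R^2\operatorname{Im}c.\tag{2}$$

### B. Graph Theory

Graphs are finite, simple, undirected and connected. Node $i$ has neighbour set $\mathcal N_i$ and degree $r_i$. After orienting the edges, we write $D$ for the incidence matrix and $d_e$ for its column at edge $e$.

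### C. Passivity

A real-rational function is *positive real* (PR) if it is analytic, with nonnegative real part, in $\operatorname{Re}s>0$. We use the following standard facts [1], [14].

- A proper function is PR if and only if it has no poles in $\operatorname{Re}s>0$, its imaginary poles are simple with positive residues, and its real part is nonnegative elsewhere on the imaginary axis.
- A nonzero PR function has no zeros in $\operatorname{Re}s>0$.
- If $H-\nu$ is PR, a controllable realisation of $H$ satisfies $\langle u,y\rangle_T\ge\nu\|u\|_T^2-c$, where $c$ depends only on the initial state.

We call $H$ *IFP* if $H-\nu$ is PR for some real $\nu$. The largest such $\nu$ is its *IFP index*. If there is none, the index is $-\infty$.

## III. Motivating Examples

### A. A shortage that needs no compensation

None of the five agents in [2, Example 1] is passive. Each has the form $1/s+\sum_kc_k/(s(s+a_k))$, with $c_k>0$ and $a_k\ge0.4$. Since
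$$\frac{1+qs}{s(s+a)}=\frac{1/a}{s}+\frac{q-1/a}{s+a},$$
multiplication by $1+2.5s$ makes all five PR. By Theorem 1, they reach consensus on every graph under globally Lipschitz sector-bounded couplings of any gain.

### B. A passive agent that destroys consensus

Let
$$H_0=\frac{s+1.5}{s(s+1)},\qquad H_1=\frac{s+10}{(s+100)^2}.$$
Both $(1+s/3)H_0$ and $H_1$ are PR, so either type alone tolerates all such couplings.

Linear couplings reveal no conflict between the types. With $M=(s+1)/(s+1.5)$, we have $MH_0=1/s$, and the phase of $MH_1$ lies in $(-90^\circ,67^\circ)$. The passivity theorem therefore applies to the agents $MH_a$ and the strictly passive links $k/M$.

However, no Popov multiplier serves both types. We will see that some nonlinear network of these two types must oscillate.

## IV. Problem Formulation

Fix agent types $H_0,\dots,H_m$ and allowances $\sigma_0,\dots,\sigma_m\ge0$.

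**Assumption 1.** Each $H_a$ is scalar, real-rational, strictly proper and IFP, and is minimally realised. Moreover, $\sigma_0=0$ and $H_0$ does not vanish at $s=0$. A pole at $s=0$ is allowed.

A *network* assigns a type $a(i)$ to each node of a graph, with
$$y_i=H_{a(i)}u_i,\qquad u_i=-\sum_{j\in\mathcal N_i}\vartheta_{ij}(y_i+w_i-y_j-w_j).\tag{3}$$
Here $w_i\in\mathbf L_{2e}$ is noise. The couplings are continuous and, as in [2], satisfy
$$\vartheta_{ji}(-x)=-\vartheta_{ij}(x),\qquad 0<\underline\alpha_{ij}\le\vartheta_{ij}(x)/x\le\overline\alpha_{ij}<\infty\quad(x\ne0).$$
An individual $\vartheta_{ij}$ need not be odd or monotone. In stacked form, $U=-D\Psi(D^\top(Y+W))$.

**Definition 1.** A network is *compliant* if every edge satisfies
$$1/\overline\alpha_{ij}>r_i\sigma_{a(i)}+r_j\sigma_{a(j)}.\tag{4}$$
It achieves *input-output (IO) consensus* if, for each initial state, there are constants $\rho,\rho_0$ such that all solutions satisfy
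$$\|D^\top Y\|_T\le\rho\|D^\top W\|_T+\rho_0\qquad\text{for all }W\in\mathbf L_{2e},\ T\ge0.$$

We seek the allowances for which every compliant network achieves IO consensus. Let $\nu_a(q)$ be the IFP index of $(1+qs)H_a$. Rule (1) corresponds to $\sigma_a=-\nu_a(0)$.

## V. Main Results

### A. Compensation with a Common Multiplier

**Theorem 1.** Under Assumption 1, the following are equivalent.

(i) Every compliant network with globally Lipschitz couplings achieves IO consensus.

(ii) No compliant network with smooth, globally Lipschitz couplings has a periodic solution with $W=0$ and $D^\top Y\not\equiv0$.

(iii) The allowances satisfy
$$\sup_{q\ge0}\ \min_{0\le a\le m}\big(\nu_a(q)+\sigma_a\big)\ge0.\tag{5}$$

Clearly (i) implies (ii). That (iii) implies (i) follows by combining Popov's argument with that of [2], as we now show. The remaining implication occupies Subsections B and C.

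*Proof of (iii)⇒(i).* Given a compliant network, choose $\varepsilon>0$ such that every edge satisfies
$$1/\overline\alpha_{ij}\ge r_i(\sigma_{a(i)}+\varepsilon)+r_j(\sigma_{a(j)}+\varepsilon)+\varepsilon .$$
Choose $q\ge0$ with $\nu_a(q)\ge-\sigma_a-\varepsilon$ for all $a$. Put $x=D^\top Y$, $w=D^\top W$ and $V=\Psi(x+w)$. Below, $c$ denotes constants independent of $T$ and $W$.

Summing the IFP inequalities and using $\|u_i\|_T^2\le r_i\sum_{e\ni i}\|v_e\|_T^2$ gives
$$-\langle V,x+q\dot x\rangle_T\ge-\sum_e(1/\overline\alpha_e-\varepsilon)\|v_e\|_T^2-c.$$
Adding the sector inequality $\langle V,x+w\rangle_T\ge\sum_e\|v_e\|_T^2/\overline\alpha_e$ yields
$$\varepsilon\|V\|_T^2\le\langle V,w\rangle_T-q\langle V,\dot x\rangle_T+c.\tag{6}$$
The primitives $\int_0^\xi\vartheta_e$ are nonnegative, so $\langle\Psi(x),\dot x\rangle_T\ge-c$. The Lipschitz bound then gives $-\langle V,\dot x\rangle_T\le c\|w\|_T\|\dot x\|_T+c$.

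Factor the unobservable subspace out of the linear system from $V$ to $x$. This gives $\dot\xi=A\xi+BV$, $x=C\xi$, with $A-LC$ Hurwitz for some $L$. From $\dot\xi=(A-LC)\xi+Lx+BV$ we obtain $\|\dot x\|_T\le c(\|x\|_T+\|V\|_T+1)$. The lower sector bounds give $\|x\|_T\le c\|V\|_T+\|w\|_T$. Hence (6) implies
$$\varepsilon\|V\|_T^2\le c\|w\|_T(\|V\|_T+\|w\|_T+1)+c.$$
Thus $\|V\|_T$ and $\|x\|_T$ are at most $c\|w\|_T+c$. ∎

**Remark 1.** When $q=0$, this proof does not use the Lipschitz bound. Also, $H_0=1/s$ has $\nu_0(q)=q$, so including integrators among the types does not change (5).

### B. Static Realisation of Time-Varying Couplings

We now set the agents aside and ask which periodic flows static links can carry.

Fix $\omega_0>0$ and $N\ge1$. Let $F$ be the space of real trigonometric polynomials in $\omega_0t$, and let $E\subset F$ consist of those of degree at most $N$. Put
$$\Omega=\{y\in E:\|y\|_\infty<1\},\qquad\Omega^+=\Omega\cup\{1,-1\}.$$
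We label a node by its signal $y\in E$. A *load* is a finite formal sum $J=\sum_yJ_y[y]$, where $J_y\in F$ is the net flow out of node $y$.

A polynomial $\vartheta$ is *admissible* for $x\in E$ if, on the range of $x$, $\vartheta(\xi)=\xi k(\xi)$ with $k$ continuous and nonnegative. It is *strictly admissible* if $k>0$ there. A link between $y$ and $y'$, with $\vartheta$ admissible for $y-y'$, has load
$$\vartheta(y-y')\,([y]-[y']).\tag{7}$$
Write $\ell(y,y')$ for this load when $\vartheta(\xi)=\xi$. Let $\mathcal K(S)$ be the cone of finite sums of loads (7) with $y,y'\in S$, and let $\mathcal V(S)$ be its linear span. We omit $S$ when $S=\Omega^+$. The *bias* is $b=[1]-[-1]\in\mathcal K$.

The *moment* of a load is $\sum_y\operatorname{av}(J_y\dot y)$. A load is *balanced* if its moment is zero and $\sum_yJ_y=0$. Every load (7) is balanced, because $\vartheta(x)\dot x$ is the derivative of a periodic function. Time-varying links need not have zero moment. The next theorem shows that, given a small bias, nothing else obstructs their realisation.

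**Theorem 2.** Let $y_1,\dots,y_n\in\Omega$, and let $k_{ij}=k_{ji}\ge0$ be continuous functions of period $2\pi/\omega_0$. Suppose that each $J_i=\sum_jk_{ij}\cdot(y_i-y_j)$ belongs to $E$ and that $J=\sum_iJ_i[y_i]$ has zero moment. Then $J+\delta b\in\mathcal K$ for every $\delta>0$.

The proof needs two lemmas. Call two signals *comparable* if one is strictly larger at all times. A finite set $S\subset\Omega^+$ is *anchored* if it contains $\pm1$ and a set $P$ of positive signals that affinely spans $E$, with each member of $P$ comparable to every other member of $S$.

Every finite subset of $\Omega^+$ lies in an anchored set with $S=-S$. To obtain $P$, take $\dim E+1$ distinct constants just below $1$ and perturb them slightly. Then add $\pm1$ and all negatives.

**Lemma 1.** If $S$ is anchored and $J\in\mathcal V(S)$, then $\Lambda b\pm J\in\mathcal K(S)$ for some $\Lambda>0$.

*Proof.* The loads with the stated property form a subspace $\mathcal B$. If $x=y-y'>0$, then
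$$2b-\ell(y,y')=2([1]-[y])+(2-x)([y]-[y'])+2([y']-[-1]).$$
Each term on the right is zero or of the form (7). Hence $\ell(y,y')\in\mathcal B$ for comparable pairs.

If $y,y'$ are not comparable, neither is in $P$. Choose numbers $\lambda_p$ on $P\cup\{y,y'\}$ with $\lambda_y=1$, $\lambda_{y'}=-1$, $\sum\lambda_p=0$ and $\sum\lambda_pp=0$. Then
$$\sum_{\{p,p'\}}\lambda_p\lambda_{p'}\,\ell(p,p')=0,$$
since the coefficient of $[p]$ is $\lambda_p\sum_{p'}\lambda_{p'}(p-p')=0$. This is the familiar self-stress of an affine dependence in rigidity theory. All pairs in the sum other than $\{y,y'\}$ are comparable, so $\ell(y,y')\in\mathcal B$.

Finally, any load $J$ of the form (7) satisfies $\Lambda\ell(y,y')-J\in\mathcal K(S)$ for large $\Lambda$. It therefore lies in $\mathcal B$. ∎

Let $F^*$ be the algebraic dual of $F$. It contains the finite measures on the time circle, and we identify $g\in F$ with $f\mapsto\operatorname{av}(gf)$. A map $z$ from a subset of $E$ to $F^*$ is a *multiplier* if
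$$\langle z(y)-z(y'),\vartheta(y-y')\rangle\ge0\tag{8}$$
whenever $\vartheta$ is admissible for $y-y'$. We assume neither linearity nor time invariance. Nevertheless, a single Popov constant emerges.

**Lemma 2.** Let $z$ be a multiplier on an open convex subset of $E$, with $\langle z(\cdot),g\rangle$ smooth for each $g\in F$. There is one real number $q$ such that, for all $y,y'$,
$$z(y)-z(y')=(y-y')\mu_{y,y'}+q(\dot y-\dot y'),\tag{9}$$
where $\mu_{y,y'}$ is a finite nonnegative measure.

*Proof.* Fix $y$ and let $M:E\to F^*$ be the derivative of $z$ at $y$. If $\vartheta$ is admissible for $x$, then $\vartheta(\cdot/s)$ is admissible for $sx$ when $s>0$. Applying (8) to $y+sx$ and $y$, dividing by $s$, and letting $s\to0$ gives
$$\langle Mx,\vartheta(x)\rangle\ge0.\tag{10}$$

*Step 1: the measure.* Put $\mu=M1$. Let $h\in E$, and let $\phi$ be a polynomial that is nonnegative on the range of $h$. For $c>\|h\|_\infty$, apply (10) to $x=h\pm c$ with $\vartheta(x)=\pm\phi(h)$. This yields
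$$|\langle Mh,\phi(h)\rangle|\le c\,\langle\mu,\phi(h)\rangle.\tag{11}$$
In particular, $\mu$ is nonnegative on every translate of $(1+\cos\omega_0t)^k$. Once normalised, these kernels form an approximate identity. Their convolutions with a fixed $g\in F$ converge to $g$ within a finite-dimensional space. Thus $\langle\mu,g\rangle\ge0$ whenever $g\ge0$, and $\mu$ is a nonnegative measure.

Let $\mu_h$ be the image of $\mu$ under $h$. By (11) and the Riesz and Radon–Nikodym theorems, there is a bounded $f$ with $\langle Mh,\phi(h)\rangle=\int\phi f\,d\mu_h$ for all polynomials $\phi$.

Now let $c$ be any real number and let $\phi\ge0$ on the range of $h$. Apply (10) to $x=h-c$ with $\vartheta(x)=(h-c)\phi(h)$:
$$\int(f(\xi)-c)(\xi-c)\phi(\xi)\,d\mu_h(\xi)\ge0.$$
Hence, for $\mu_h$-almost every $\xi$, we have $(f(\xi)-c)(\xi-c)\ge0$ for all rational $c$. This forces $f(\xi)=\xi$. The bilinear form $\beta(h,g)=\langle Mh,g\rangle-\int hg\,d\mu$ therefore satisfies
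$$\beta(h,h^k)=0\qquad(h\in E,\ k\ge0).\tag{12}$$

*Step 2: the derivative term.* Extend $\beta$ complex-bilinearly and put $e_a=e^{\mathrm ja\omega_0t}$. Fix an integer $s$, and set $\gamma(a)=\beta(e_a,e_{s-a})$ for $|a|\le N$. Polarising (12) shows that $\sum_i\gamma(a_i)=0$ for every nonempty list of integers in $[-N,N]$ with sum $s$.

Appending a list with sum zero shows that $\gamma$ also sums to zero over every such list. Thus $\gamma(a)=a\gamma(1)$, and then $s\gamma(1)=0$. So $\beta(e_a,e_{a'})$ vanishes unless $a+a'=0$, in which case it is proportional to $a$. Since $\beta$ is real, $\beta(h,g)=q\operatorname{av}(\dot hg)$ for some real $q$. We have shown that
$$\partial_hz(y)=h\,\mu(y)+q(y)\dot h.\tag{13}$$

*Step 3: $q$ is constant.* Both $\mu=\partial_1z$ and $q$ are smooth in $y$. Equality of mixed derivatives gives
$$h\,\partial_g\mu+(\partial_gq)\dot h=g\,\partial_h\mu+(\partial_hq)\dot g.$$
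Taking $g=1$ yields $\partial_h\mu=h\,\partial_1\mu+(\partial_1q)\dot h$. Substituting this back,
$$(\partial_1q)(h\dot g-g\dot h)+(\partial_gq)\dot h-(\partial_hq)\dot g=0.$$
Take the mean with $g=\sin\omega_0t$ and $h=\cos\omega_0t$ to get $\partial_1q=0$. For any nonconstant $g$, choose $h$ with $\dot h,\dot g$ linearly independent to get $\partial_gq=0$. Thus $q$ is constant, and integrating (13) along a segment proves (9). ∎

A question related to Step 2, for shift-invariant alternating forms that vanish on resistors, is studied in [15].

*Proof of Theorem 2.* Suppose that $J+\delta b\notin\mathcal K$.

*Step 1: separation.* We claim that some linear functional $z$ on loads is nonnegative on $\mathcal K$ and has $z(J)<0$. This is immediate if $J\notin\mathcal V$. Otherwise, we use the usual order-unit argument. By Lemma 1,
$$\varphi(I)=\inf\{\Lambda\ge0:\Lambda b-I\in\mathcal K\}$$
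is a finite sublinear function on $\mathcal V$. It vanishes on $-\mathcal K$, and $\varphi(-J)\ge\delta$. The Hahn–Banach theorem gives a linear $z\le\varphi$ with $z(-J)=\varphi(-J)$. Extend $z$ linearly to all loads.

Setting $\langle z(y),g\rangle=z(g[y])$ defines a multiplier on $\Omega$. We will show that $z(J)\ge0$, a contradiction.

*Step 2: local boundedness.* By (8) with linear $\vartheta$, the map $y\mapsto z(y)|_E$ is monotone. A monotone map on an open subset of a finite-dimensional space is locally bounded [16]. For $k\ge1$, the polynomials $2^{k-1}\xi\pm\xi^k$ are admissible, so
$$|\langle z(y)-z(p),(y-p)^k\rangle|\le2^{k-1}\langle z(y)-z(p),y-p\rangle.\tag{14}$$
By polarisation, the $k$th powers of the elements of any nonempty open subset of $E$ span the trigonometric polynomials of degree at most $kN$. Given $y_0\in\Omega$, choose $p_j\in\Omega$ such that the $(y_0-p_j)^k$ form a basis of that space. For $y$ near $y_0$, the $(y-p_j)^k$ remain a basis, in which any fixed element has bounded coordinates. Thus (14) shows that $\langle z(\cdot),g\rangle$ is locally bounded for every $g\in F$.

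*Step 3: smoothing.* Fix $\max_i\|y_i\|_\infty<c<r<1$ and a small $\varepsilon>0$. Identify $E$ with $\mathbb R^d$. Let $\chi\ge0$ be smooth, with integral one and support in $\|\cdot\|_\infty\le\varepsilon^2$. For $\|y\|_\infty<r$, define
$$z_L(y)=L^{-d}\sum_{p\in\mathbb Z^d/L}\chi(y-p)z(p).$$
By Step 2, each derivative of each $\langle z_L,g\rangle$ is bounded uniformly in $L$. The space $F$ has a countable basis. By Arzelà–Ascoli and diagonalisation, a subsequence of $L=1!,2!,\dots$ gives a smooth limit $\tilde z$.

If $y-y'\in\mathbb Z^d/L$, shifting the summation index shows that $z_L$ satisfies (8). Hence $\tilde z$ satisfies (8) for rational differences. It does so for all differences by continuity, since adding a small positive multiple of $\xi$ makes $\vartheta$ admissible for all nearby differences. Lemma 2 therefore applies to $\tilde z$.

*Step 4: comparison.* Put $y_i'=y_i-\varepsilon J_i$, so that $\|y_i'\|_\infty<c$ for small $\varepsilon$. Below, $C$ is independent of $\varepsilon$. If $\|p-y_i'\|_\infty\le\varepsilon^2$, then
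$$0\le\langle z(y_i)-z(p),y_i-p\rangle\le\varepsilon\langle z(y_i)-z(p),J_i\rangle+C\varepsilon^2.$$
Averaging over $p$ and summing over $i$ gives
$$z(J)\ge\sum_i\langle\tilde z(y_i'),J_i\rangle-C\varepsilon.\tag{15}$$

Let $\zeta_i=\tilde z(y_i')-\tilde z(-c)-q\dot y_i'$. By (9), these are measures with $0\le\zeta_i\le\tilde z(c)-\tilde z(-c)$. By Step 2, their masses are at most $C$.

We have $\sum_iJ_i=0$. Also $\sum_i\operatorname{av}(J_i\dot y_i')=0$, since $J$ has zero moment and $\operatorname{av}(J_i\dot J_i)=0$. The sum in (15) therefore equals
$$\sum_i\int J_i\,d\zeta_i=\sum_{i<j}\int k_{ij}\big[(y_i'-y_j')+\varepsilon(J_i-J_j)\big]\,d(\zeta_i-\zeta_j).$$
By (9), $(y_i'-y_j')(\zeta_i-\zeta_j)$ is a nonnegative measure. Hence $z(J)\ge-C\varepsilon$, and letting $\varepsilon\to0$ gives the contradiction. ∎

The internal nodes supplied by Theorem 2 will be agents, which draw inputs of their own. The next lemma lets us provide those inputs without creating further nodes.

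**Lemma 3.** There is a finite $S_0\subset\Omega^+$ such that, whenever $S_0\subset S\subset\Omega^+$, the space $\mathcal V(S)$ contains every balanced $E$-valued load supported on $S$.

*Proof.* Take a chain $P=\{p_0<\dots<p_d\}\subset\Omega$ that affinely spans $E$. A balanced $E$-valued load on $P$ has the form $\sum_ig_i([p_i]-[p_{i-1}])$. Adding $\Lambda\sum_i\ell(p_i,p_{i-1})$ gives the load of the time-varying gains $\Lambda+g_i/(p_i-p_{i-1})$, which are positive for large $\Lambda$. By Theorem 2, the original load lies in $\mathcal V$.

These loads form a finite-dimensional space, so they all lie in $\mathcal V(S_0)$ for some finite $S_0\supset P$. For $y\in S\setminus P$, the differences $y-p$, $p\in P$, span $E$. Subtracting real multiples of the $\ell(y,p)$ therefore reduces any balanced $E$-valued load on $S$ to one on $P$. ∎

### C. Necessity of the Common Multiplier

We first construct time-varying gains that carry a prescribed sinusoidal flow.

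**Lemma 4.** If $\operatorname{Re}c>0$, there is a positive trigonometric polynomial $\kappa$ such that, for all large $n$, all $\theta$, and $\theta_k=\theta+2\pi k/n$,
$$\frac1n\sum_{j=1}^n\kappa(\theta_k+\theta_j)(\cos\theta_k-\cos\theta_j)=\operatorname{Re}(ce^{\mathrm j\theta_k}).$$

*Proof.* For $n>\deg\kappa+1$, the sum equals the corresponding integral. The identity then holds with $c=\frac1{2\pi}\int_0^{2\pi}\kappa(s)(1-e^{-\mathrm js})\,ds$. These values form a convex cone. Its closure contains every $1-e^{-\mathrm js}$, and hence the closed right half-plane. By convexity, the cone contains the open right half-plane. ∎

For $\omega\ge0$ with $\mathrm j\omega$ not a pole of $H_a$, define the *Popov point*
$$X=\operatorname{Re}H_a(\mathrm j\omega)+\sigma_a,\qquad Z=-\omega\operatorname{Im}H_a(\mathrm j\omega).$$
Then $X+qZ$ is the real part of $(1+q\mathrm j\omega)H_a(\mathrm j\omega)+\sigma_a$.

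**Proposition 1.** Under Assumption 1, suppose that two Popov points, of the same or different types, satisfy
$$Z_1Z_2<0,\qquad X_1/|Z_1|+X_2/|Z_2|<0.\tag{16}$$
Then some compliant noise-free network with smooth, globally Lipschitz couplings has a periodic solution in which two outputs are constantly $1$ and $-1$.

*Proof.* Let the points have types $a_l$ and frequencies $\omega_l$, $l=1,2$.

*Step 1: hubs and leaves.* Condition (16) is open. We may therefore replace $\sigma_{a_l}$ by a slightly larger $\sigma_l'$ and assume that $\omega_1,\omega_2$ are integer multiples of some $\omega_0$. Rescaling these frequencies to avoid a countable set, we may also assume that $H_0(\mathrm jk\omega_0)\ne0$ for all integers $k$. Choose $E$ to contain both frequencies.

A *hub* is an agent of type $0$. The map $\Gamma_0=1/H_0$ acts on $E$ harmonic by harmonic. For every $y\in E$, the input $\Gamma_0y$ and output $y$ satisfy the coprime differential equation of $H_0$. They therefore form a periodic trajectory of a hub. Links between hubs always satisfy (4).

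A *leaf of kind $l$* is an agent of type $a_l$ with a single link, which is linear, has gain $1/\sigma_l'$, and ends at a hub. This link also satisfies (4). If the hub output $y$ is a sinusoid of frequency $\omega_l$, the leaf has a periodic trajectory with input $\Gamma_ly$, where
$$\Gamma_l=\frac1{H_{a_l}(\mathrm j\omega_l)+\sigma_l'}.$$
It remains to choose hubs, leaves and links so that the net flow from each hub $y$ to the other hubs is
$$-\Gamma_0y-\sum_{\text{leaves at }y}\Gamma_ly.\tag{17}$$

We have $(\operatorname{Re}\Gamma_l,\omega_l\operatorname{Im}\Gamma_l)=|\Gamma_l|^2(X_l,Z_l)$. With $\tau_l=1/|\omega_l\operatorname{Im}\Gamma_l|$, condition (16) gives
$$\sum_l\tau_l\omega_l\operatorname{Im}\Gamma_l=0,\qquad\sum_l\tau_l\operatorname{Re}\Gamma_l<0.\tag{18}$$
Label the points so that $\operatorname{Re}\Gamma_1<0$.

*Step 2: three rings.* Put $\Gamma=\Gamma_1+\varepsilon$ and
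$$P_1=-\tau_1(\operatorname{Re}\Gamma+\varepsilon|\Gamma|^2),\qquad P_2=-\tau_2\operatorname{Re}\Gamma_2.$$
Make the following choices in order.

1. Take $\varepsilon>0$ so small that $P_1>0$, $P_1+P_2>0$ and $|1+\varepsilon\Gamma|<1$.
2. Take $R>1$ with $R_1:=R|1+\varepsilon\Gamma|<1$.
3. Take $\Pi$ with $\max(0,-P_2)<\Pi<P_1$.
4. Take $R_2\in(0,R_1)$ with $P_2+\Pi R_2/R_1>0$, and such that $m_1=\tau_1/R^2$ and $m_2=\tau_2/R_2^2$ have rational ratio.

The kernels and polynomials chosen below do not depend on the ring size $n$. We take $n$ even and sufficiently large for all of them. For $k=1,\dots,n$, define
$$\theta_{lk}=\omega_lt+2\pi k/n,\qquad y_{lk}=R_l\cos\theta_{lk},\qquad v_k=\frac{y_{1k}}{1+\varepsilon\Gamma}.$$
The two inner rings $y_{lk}$ lie in $\Omega$, and the outer ring $v_k$ has amplitude $R$. Our first target is the load
$$\mathcal A=-\sum_km_1\Gamma_1v_k[v_k]-\sum_km_2\Gamma_2y_{2k}[y_{2k}].$$

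*Step 3: the inner rings.* Set
$$c_1=-\frac{m_1\Gamma}{1+\varepsilon\Gamma},\qquad c_2=-m_2\Gamma_2,\qquad J=\sum_{l,k}c_ly_{lk}[y_{lk}].$$
Then $R_l^2c_l=P_l-\mathrm j\tau_l\operatorname{Im}\Gamma_l$. By (2) and (18), $J$ has zero moment.

Join $y_{1k}$ to $y_{2j}$ with the time-varying gain $(A/n)\Phi(\theta_{1k}-\theta_{2j})$. Here $A=\Pi/(R_1(R_1-R_2))$, and $\Phi\ge0$ is a Fejér kernel with mean one and first Fourier coefficient $\lambda$. The resulting outflows are $c_l'y_{lk}$, where
$$c_1'=A(1-\lambda R_2/R_1),\qquad c_2'=A(1-\lambda R_1/R_2).$$
As $\lambda\to1$, we have $R_1^2c_1'\to\Pi$ and $R_2^2c_2'\to-\Pi R_2/R_1$. So $\operatorname{Re}(c_l-c_l')>0$ for a kernel of high enough order. Lemma 4 supplies the remaining outflows within each ring. Thus $J$ satisfies the hypotheses of Theorem 2.

*Step 4: generating the bias.* Join $v_k$ to $y_{1k}$ by a linear link of gain $m_1/\varepsilon$. It carries the flow $-m_1\Gamma v_k=c_1y_{1k}$.

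Next we use the outer ring as a rectifier. Let $\psi(\xi)=\xi(\xi+R+2)^K$. Since $R>1$, the mean $\psi_0$ of $\psi(R\cos\theta-1)$ is positive for a large integer $K$. Join $v_k$ to $1$ with flow $\psi(v_k-1)$, and to $-1$ with flow $-\psi(-v_k-1)$. Both links are strictly admissible.

Their combined flow is $\psi_1(v_k)$, where $\psi_1$ is an odd polynomial. Join each antipodal pair $v_k,-v_k$ with flow $\Lambda v_k-\psi_1(v_k)$, which is strictly admissible for large $\Lambda$. These three families of links have total load $\Lambda\sum_kv_k[v_k]-n\psi_0b$. After multiplying them by a positive constant, their load is
$$m_1\varepsilon\sum_kv_k[v_k]-2\delta b\qquad\text{for some }\delta>0.$$
Let $\mathcal R$ be the load of all links introduced in this step. Then
$$\mathcal A=\mathcal R+(J+\delta b)+\delta b.\tag{19}$$
By Theorem 2, $J+\delta b\in\mathcal K(S)$ for some finite $S$. Enlarge $S$ so that it is anchored, satisfies $S=-S$, and contains $S_0$ and both inner rings.

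*Step 5: the inputs of the hubs.* Place one hub at each signal of $S\cup\{v_k\}$, and put $Q=-\sum_y(\Gamma_0y)[y]$. Its coefficients sum to zero by symmetry.

If its moment is nonzero, add two hubs $\pm h$, where $h=\varsigma\cos\omega_lt$, each with $M$ leaves of kind $l$. Add their requirements (17) to $Q$. By (2), this changes the moment by
$$-\varsigma^2\omega_l\operatorname{Im}\big(\Gamma_0(\mathrm j\omega_l)+M\Gamma_l\big).$$
The numbers $\operatorname{Im}\Gamma_l$ have opposite signs. So for one choice of $l$ and all large $M$, some $\varsigma>0$ cancels the moment, and $\varsigma\to0$ as $M\to\infty$. For large $M$, the signals $\pm h$ are new, and adding them to $S$ keeps it anchored. We may therefore assume that $Q$ is balanced.

*Step 6: closing the loop.* By Lemma 1, $\delta b$ is the sum of an element of $\mathcal K(S)$ and a positive multiple of $\sum_{\{y,y'\}\subset S}\ell(y,y')$. After merging parallel links, (19) expresses $\mathcal A$ as the load of a connected hub network $\mathcal G$. All its links are strictly admissible, and it joins every pair in $S$.

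The load $Q$ is a real linear combination of loads (7) on the edges of $\mathcal G$. Indeed, $\Gamma$ is not real, so $v_k$ and $v_k-y_{1k}$ span the sinusoids of frequency $\omega_1$. Since $Q_{-v_k}=-Q_{v_k}$, multiples of $\ell(v_k,-v_k)$ and $\ell(v_k,y_{1k})$ cancel $Q$ on the outer ring. The remainder is balanced, $E$-valued and supported on $S$, so Lemma 3 applies.

Strict admissibility survives the addition of a small multiple of this combination. Thus, for all small $\eta>0$, the load $\mathcal A+\eta Q$ is realised by strictly admissible links on $\mathcal G$. So is $\mathcal A/\eta+Q$.

Choose $\eta$ so that $m_1/\eta$ and $m_2/\eta$ are integers. Attach $m_1/\eta$ leaves of kind $1$ to each $v_k$, and $m_2/\eta$ leaves of kind $2$ to each $y_{2k}$. Now (17) holds exactly at every hub.

Finally, each ratio $\vartheta(\xi)/\xi$ is smooth and positive near the range on which it is used. Extend it to a smooth positive function that is constant outside a compact interval. The resulting couplings are smooth, globally Lipschitz and sector-bounded. ∎

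*Proof of Theorem 1, (ii)⇒(iii).* We first show that every Popov point satisfies
$$Z=0\ \Longrightarrow\ X\ge0.\tag{20}$$
Otherwise $H_a(\mathrm j\omega)$ is real and less than $-\sigma_a$. Two such agents joined with gain $-1/(2H_a(\mathrm j\omega))$ form a compliant network. It has the solution $y_1=-y_2=\cos\omega t$, contrary to (ii).

Since each $H_a$ is IFP, $X$ is bounded. Near a nonzero imaginary pole, $Z$ is unbounded in both directions.

Some point has $Z>0$. Otherwise $H_0$ has no nonzero imaginary pole and $-sH_0$ is PR, so $H_0(s)\le0$ for $s>0$. This excludes a pole at the origin, whose residue would be positive. By Assumption 1 it gives $H_0(0)<0$, contradicting (20).

Define $q^*=\sup\{-X/Z:Z>0\}$, taken over all types. By Proposition 1, no two points satisfy (16). Hence $q^*\le X/|Z|$ at every point with $Z<0$.

Suppose that $q^*$ is finite. Then $X+q^*Z\ge0$ at every point. If some type has a nonzero imaginary pole, this forces $q^*=0$. In every case, multiplication by $1+q^*s$ preserves the residues at imaginary poles. So each $(1+q^*s)H_a+\sigma_a$ is PR. For $a=0$, a negative $q^*$ would give a zero in the open right half-plane. Thus $q^*\ge0$, and (5) holds.

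Suppose that $q^*=\infty$. Then $Z\ge0$ everywhere, and there are no nonzero imaginary poles. For each type, $X$ and $Z$ extend continuously to $\omega\in[0,\infty]$. Implication (20) persists: at infinity $X=\sigma_a$, and at a pole at the origin $Z$ is the positive residue.

Given $\varepsilon>0$, compactness bounds $Z$ away from zero on $\{X\le-\varepsilon\}$. Hence $X+qZ\ge-\varepsilon$ everywhere for large $q$. This gives $\nu_a(q)+\sigma_a\ge-\varepsilon$ for all $a$, and (5) follows. ∎

Setting all allowances to zero settles the case of unrestricted gains.

**Corollary 1.** Consider finitely many scalar, rational, strictly proper IFP types, none vanishing at the origin. All their networks with globally Lipschitz sector-bounded couplings achieve IO consensus if and only if $\sup_{q\ge0}\min_a\nu_a(q)\ge0$. It suffices to check networks containing at most two types.

*Proof.* The first claim is Theorem 1 with every $\sigma_a=0$. For the second, the sets $\{q\ge0:\nu_a(q)\ge-\varepsilon\}$ are intervals. Finitely many pairwise intersecting intervals have a common point. ∎

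### D. Couplings Without a Global Lipschitz Bound

The model in [2] places no bound on the slope of a coupling. In that generality, noise can select the instantaneous gain.

**Theorem 3.** Under Assumption 1, every compliant network with locally Lipschitz couplings achieves IO consensus if and only if $\sigma_a\ge-\nu_a(0)$ for all $a$. If this condition fails, there are a compliant network with odd analytic couplings, an initial state and a bounded noise for which $|D^\top Y(t)|$ grows exponentially.

*Proof.* Sufficiency is [2, Theorem 2], and also follows from Remark 1.

Suppose that $H_a+\sigma_a$ is not PR. Choose $\sigma'>\sigma_a$ and $s_0=\lambda+\mathrm j\omega$, with $\lambda,\omega>0$, such that $\operatorname{Re}H_a(s_0)+\sigma'<0$ and $H_0(s_0)\ne0$. For a large integer $M$, the number
$$c=-\frac1{H_0(s_0)}-\frac M{H_a(s_0)+\sigma'}$$
has positive real part.

Take a complete graph of $n\ge3$ hubs. Attach $M$ leaves of type $a$ to each hub with gain $1/\sigma'$, and give each leaf the same noise as its hub. The hub outputs $y_k=e^{\lambda t}\cos(\omega t+2\pi k/n)$ are part of a solution provided the flow from each hub to the other hubs is $cy_k$.

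From now on, $Y$, $W$ and $d_e$ refer to the hub graph. Write $d_e^\top Y=e^{\lambda t}x_e(\theta)$, where $\theta=\omega t$. For large $n$, Lemma 4 provides the required flows through positive periodic gains $k_e(\theta)$. Choose $0<\beta<\alpha$ with $|k_e-\alpha|<\beta$ throughout, and define
$$\vartheta_e(x)=x(\alpha+\beta\cos\gamma_ex),$$
where the $\gamma_e>0$ are rationally independent. It suffices to find a bounded measurable $W$ such that, for large $t$,
$$\sum_ed_e\,\vartheta_e\big(d_e^\top(Y+W)\big)=e^{\lambda t}\sum_ed_ek_e(\theta)x_e(\theta).\tag{21}$$

Fix a phase $\theta^*$. Choose angles $\varphi_e$ with $\alpha+\beta\cos\varphi_e=k_e(\theta^*)$ and $x_e(\theta^*)\sin\varphi_e\le0$. Note that $\sin\varphi_e\ne0$.

Let $\iota=(1,\dots,n)^\top$. By Kronecker's theorem, the line $s\mapsto(s\gamma_ed_e^\top\iota)_e$ is dense in the torus. Hence, for any $\varepsilon>0$, there is a measurable $W^0(t)$ with finitely many values such that
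$$\gamma_ed_e^\top(Y+W^0)\equiv\varphi_e+\varepsilon_e(t)\pmod{2\pi},\qquad|\varepsilon_e(t)|\le\varepsilon.$$
Put $W=W^0+\xi$ with $\xi\perp\mathbf 1$, and let $b_0=e^{-\lambda t}$ and $b_e=b_0d_e^\top W^0$. Then (21) becomes the following equation in $\mathbf 1^\perp$:
$$\sum_ed_e\Big[\big(x_e(\theta)+b_e+b_0d_e^\top\xi\big)\big(\alpha+\beta\cos(\varphi_e+\varepsilon_e+\gamma_ed_e^\top\xi)\big)-k_e(\theta)x_e(\theta)\Big]=0.$$

At $\theta=\theta^*$ and $b_0=b_e=\varepsilon_e=0$, it is solved by $\xi=0$. Its Jacobian in $\xi$ there is
$$\sum_e\big(-\beta\gamma_ex_e(\theta^*)\sin\varphi_e\big)d_ed_e^\top.$$
This is a Laplacian with positive weight on every pair of hubs whose outputs differ. The outputs are not all equal, so these pairs form a connected graph, and the Jacobian is invertible on $\mathbf 1^\perp$.

The implicit function theorem gives a bounded continuous solution $\xi$ for $\theta$ near $\theta^*$ and small $b_0,b_e,\varepsilon_e$. Cover the phase circle by finitely many such neighbourhoods. Taking $\varepsilon$ small and then $t$ large gives the required $W$. Shifting the origin of time completes the proof. ∎

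**Example 1.** In Section III-B, $H_0$ at $\omega=1$ has $Z>0$ and $X/|Z|=-1/5$. The passive type $H_1$ at $\omega=20$ has $Z<0$ and $X/|Z|=11/190$. Thus (16) holds, and some mixed network oscillates.

For a case with finite gains, take $H_0=1/s$ and $H_1=1/(s(s+1)(s+2))$. Then
$$\operatorname{Re}\big[(1+q\mathrm j\omega)H_1(\mathrm j\omega)\big]=\frac{-3+q(2-\omega^2)}{(1+\omega^2)(4+\omega^2)}.$$
For $q=0$, the infimum is $-3/4$. At $\omega^2=2$ the value is $-1/6$ for every $q$, and for $q=3/2$ this is the minimum. The least valid allowance $\sigma_1$ is therefore exactly $1/6$ for globally Lipschitz couplings, and exactly $3/4$ for locally Lipschitz ones.

Now also admit the passive type $(s+10)/(s+100)^2$ with zero allowance. It restricts the multiplier to $q\le11/190$. Even for globally Lipschitz couplings, the rule then needs $\sigma_1\ge3/4-11/380>0.72$.

## VI. Conclusion

Under Assumption 1, we found all allowances for which the distributed compensation rule guarantees consensus on every graph. They are determined by a common Popov multiplier for globally Lipschitz couplings, and by the ordinary IFP indices for locally Lipschitz ones. In the first case, any number of agents may lack passivity without needing compensation, yet admitting a passive type may create that need.

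The periodic counterexamples are obtained by a separation argument. We give no bound on their size or sector ratios, and we do not claim that their orbits are attracting. Whether Theorem 1 remains true when every coupling must be odd is left open.

## References

[1] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

[2] Y. Su, S. Z. Khong and L. Su, "Passivity compensation: A distributed approach for consensus analysis in heterogeneous networks," arXiv:2509.00865, 2025.

[3] Y. Su, S. Z. Khong and L. Su, "Consensus in plug-and-play heterogeneous dynamical networks: A passivity compensation approach," arXiv:2603.14516, 2026.

[4] V. M. Popov, "Absolute stability of nonlinear systems of automatic control," *Avtomatika i Telemekhanika*, vol. 22, 1961.

[5] A. V. Proskurnikov and A. S. Matveev, "Popov-type criterion for consensus in nonlinearly coupled networks," *IEEE Transactions on Cybernetics*, vol. 45, 2015.

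[6] A. V. Proskurnikov, "Consensus in nonlinear stationary networks with identical agents," *Avtomatika i Telemekhanika*, no. 9, pp. 44–63, 2015.

[7] E. S. Pyatnitskii, "Existence of absolutely stable systems for which the Popov criterion fails," *Avtomatika i Telemekhanika*, no. 1, pp. 30–37, 1973.

[8] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails," arXiv:2607.23599, 2026.

[9] A. Megretski, "Necessary and sufficient conditions of stability: A multiloop generalization of the circle criterion," *IEEE Transactions on Automatic Control*, vol. 38, pp. 753–756, 1993.

[10] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input-output maps," *Automatica*, vol. 97, 2018.

[11] A. Kharitenko and C. W. Scherer, "On the exactness of a stability test for discrete-time Lur'e systems with slope-restricted nonlinearities," *IEEE Transactions on Automatic Control*, vol. 69, pp. 4851–4858, 2024.

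[12] J. M. Manley and H. E. Rowe, "Some general properties of nonlinear elements, Part I: General energy relations," *Proceedings of the IRE*, vol. 44, 1956.

[13] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," *IEEE Control Systems Letters*, vol. 5, pp. 1291–1296, 2021.

[14] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis*. Prentice-Hall, 1973.

[15] K. Sun, "Reactive power beyond sinusoids: Scalar measurement readouts and information limits," arXiv:2609.25329, 2026.

[16] R. T. Rockafellar, "Local boundedness of nonlinear, monotone operators," *Michigan Mathematical Journal*, vol. 16, 1969.
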